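# The memory of the relaxed optimal visiting problem, with and without discount

Claude

*Autonomous unpublished manuscript*

**Abstract.** The hybrid formulation of the relaxed optimal visiting problem with $N$ targets has $2^N$ discrete states, each with its own Hamilton–Jacobi equation. We ask how many states are needed to obtain the value function within $\varepsilon$, if one model must serve all dynamics with a given speed bound and all running costs. Neither of these depends on the discrete state. The targets are well-spread points of the unit cube of $\mathbb R^d$, $d\ge3$, and discarding one costs its distance divided by $N$. Without discount, the logarithm of the least number of states has exact order $\min\{N,\varepsilon^{-(1-2^{1-d})}\}$. With a fixed positive discount and $N\ge\varepsilon^{-d}$, its order lies between $\varepsilon^{-(1/2-2^{-d})}$ and, up to logarithms, $\varepsilon^{-(1/2-2^{-d-1})}$. Discounting therefore roughly halves the exponent.

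## 1. Introduction

In an optimal visiting problem, a controlled trajectory must come near each of $N$ targets. Position and time do not tell which targets have been dealt with, so dynamic programming needs a memory. Bagagiolo and Benetton (2012) use a continuous one. Bagagiolo, Festa and Marzufero (2020a) let the controller discard a target at any time, paying for instance its distance. They store the set of discarded targets, as Bellman (1962) and Held and Karp (1962) do for the traveling salesman, and obtain $2^N$ coupled obstacle problems. We ask how much of this memory is necessary when an error $\varepsilon$ per target is tolerated.

For a single problem the question is empty, since the value function can be written into a switching cost. However, the $2^N$ states serve all dynamics and running costs at once. This matters in crowd models (Bagagiolo et al., 2020b), where those data depend on an unknown density. We ask the same of any competing hybrid model, and call $K(\varepsilon)$ the least possible number of discrete states.

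We fix the horizon and a speed bound, and take dynamics and running costs independent of the discrete state. For well-spread point targets in dimension $d\ge3$ and discount factor $\lambda$, we prove
$$\log K(\varepsilon)\asymp\min\{N,\varepsilon^{-(1-2^{1-d})}\}\qquad(\lambda=0),$$
$$c\,\varepsilon^{-(1/2-2^{-d})}\le\log K(\varepsilon)\le C\varepsilon^{-(1/2-2^{-d-1})}\log^5(1/\varepsilon)\qquad(\lambda>0,\ N\ge\varepsilon^{-d}).$$
In $\mathbb R^3$ the exponent is $3/4$ without discount, and lies between $3/8$ and $7/16$ with it. We do not close this gap. The upper bounds are obtained by deleting states from the original model. The lower bounds allow general switching graphs and switching costs.

The closest results we know concern exact representations: Bose et al. (2026) determine the memory needed in finite games with several target sets, and Hirsch et al. (2026) decompose value functions of composite reachability tasks. For $\lambda=0$, the least total switching cost along a trajectory is the average-distance functional of Lu and Slepčev (2016). The covering of curves of bounded length used by Kégl et al. (2000) would give $\log K=O(1/\varepsilon)$, which both upper bounds improve.

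Our tools come from the approximation of convex functions (Dudley, 1974; Bronshtein, 1976). The covering argument is modeled on packings of Macbeath regions (see Arya and Mount, 2023). It uses the Thompson metric, the Minty map, and the logarithmic Laplace transform as in Bubeck and Eldan (2015). The lower bounds use the fooling-set method of communication complexity (Kushilevitz and Nisan, 1997).

## 2. The memory of the optimal visiting problem

Fix $d\ge3$, constants $T,M,H>0$ and $\lambda\ge0$. The targets are $N$ points of $Q=[0,1]^d$, and $\mu$ is the uniform probability measure on them. We assume that they are *well spread*: for every closed ball,
$$\mu(B(z,r))\le H(r^d+1/N).\tag{H}$$
This holds for regular grids, and more generally for points whose mutual distances are at least a fixed multiple of $N^{-1/d}$.

The constants $c,C>0$ depend only on $d,T,M,H,\lambda$ and may change from line to line. We take $0<\varepsilon\le1/2$ and put
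$$\gamma_n=1-2^{-n}.$$

The state obeys $y'=f(y,\alpha)$, $y(t)=x$, where $\alpha$ is measurable with values in a compact set. The data $(f,\ell)$ are *admissible* if:

- $f$ is continuous, uniformly Lipschitz in the position, and $|f|\le M$;
- the running cost $\ell(x,a,s)\ge0$ is bounded, continuous, and uniformly continuous in the position.

### 2.1 Hybrid models: definition and reduction to paths

A *model* $\mathcal M$ is a finite directed graph, whose vertices are called modes. It has distinct initial and terminal modes, and no edge leaves the terminal one. Each edge $(p,p')$ has a continuous cost $\mathsf C(x,s,p,p')\ge0$. Cycles are allowed, provided that each contains an edge whose cost has positive infimum.

A *run* is a walk $p_0,\dots,p_k$ from the initial to the terminal mode, with times $t\le t_1\le\dots\le t_k\le T$. The value $V^{\mathcal M}(x,t)$ is the infimum, over controls and runs, of
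$$\int_t^{t_k}e^{-\lambda(s-t)}\ell(y(s),\alpha(s),s)\,ds+\sum_{i=1}^ke^{-\lambda(t_i-t)}\mathsf C(y(t_i),t_i,p_{i-1},p_i).$$

In the *full model*, the modes are the sets of targets and the edges are the strict inclusions. Runs go from the empty set to the whole set, and
$$\mathsf C(x,s,p,p')=\int_{p'\setminus p}|x-z|\,d\mu(z).$$
Simultaneous switches can be merged, so this is the model of Bagagiolo et al. (2020a), with their distance cost divided by $N$. We denote its value by $V$. A *submodel* keeps only a collection $\mathcal F$ of these modes, including the empty and the whole set.

A model is *$\varepsilon$-accurate* if $|V^{\mathcal M}-V|\le\varepsilon$ on $Q\times[0,T]$ for all admissible data. Let $K(\varepsilon)$ and $K^*(\varepsilon)$ be the least numbers of modes of an $\varepsilon$-accurate model and submodel, respectively. Clearly $2\le K\le K^*\le2^N$.

A *path* is an $M$-Lipschitz map $y:[0,\tau]\to\mathbb R^d$ with $\tau\le T$ and $y(0)\in Q$. Set
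$$\Phi(y)=\int\min_{0\le s\le\tau}e^{-\lambda s}|z-y(s)|\,d\mu(z).$$

**Proposition 1.**

*(i) Suppose that every path admits a map $\hat s$ from the targets to $[0,\tau]$ whose sublevel sets belong to $\mathcal F$ and which satisfies*
$$\int e^{-\lambda\hat s(z)}|z-y(\hat s(z))|\,d\mu\le\Phi(y)+\varepsilon.$$
*Then the submodel $\mathcal F$ is $\varepsilon$-accurate.*

*(ii) Let $G$ be a finite set, and let $y_{S,S'}$, for $S,S'\subset G$, be paths on a common interval $[0,\tau]$. Suppose that, for some $s_*$, the restriction to $[0,s_*]$ depends only on $S$ and the restriction to $[s_*,\tau]$ only on $S'$. Put*
$$X(S,S')=\Phi(y_{S,G\setminus S'})+\Phi(y_{S',G\setminus S})-\Phi(y_{S,G\setminus S})-\Phi(y_{S',G\setminus S'}).$$
*If $X(S,S')>6\varepsilon$ whenever $|S\triangle S'|>|G|/4$, then $\log K(\varepsilon)\ge|G|/8$.*

*Proof.* (i) Take a control and a run of the full model ending at $t+\tau$. Let $y$ be the trajectory, shifted to $[0,\tau]$. The switches cost at least $\Phi(y)$. Discarding each $z$ at time $t+\hat s(z)$ gives a run of the submodel that ends no later. Since $\ell\ge0$, we get $V\le V^{\mathcal F}\le V+\varepsilon$.

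(ii) Let $\mathcal M$ be $\varepsilon$-accurate and put $t=T-\tau$. For a path $y$, let $\Phi^{\mathcal M}(y)$ be the infimum of the switching costs of runs along $y(\cdot-t)$. Consider $f(x,a)=Ma$ with $|a|\le1$, and
$$\ell_j(x,a,s)=j\min\{1,|x-y((s-t)_+)|\}.$$
The corresponding values at $(y(0),t)$ are at most $\Phi^{\mathcal M}(y)$. By accuracy, they are also at most $\Phi(y)+\varepsilon$.

Take $1/j$-optimal controls and runs. The condition on cycles bounds the number of switches. Along a subsequence the walk is fixed, the switching times converge, and the trajectories converge uniformly. The penalty forces the limit to follow $y$ until the last switch. Hence the values tend to $\Phi^{\mathcal M}(y)$. The same argument applies to the full model, so $|\Phi^{\mathcal M}(y)-\Phi(y)|\le\varepsilon$.

For every $S$, choose a run along $y_{S,G\setminus S}$ that costs at most $\Phi(y_{S,G\setminus S})+2\varepsilon$. Record its mode after all switches up to time $t+s_*$. If $S$ and $S'$ give the same mode, we can exchange the remaining parts of their runs, which yields $X(S,S')\le6\varepsilon$. Each mode therefore corresponds to sets in one Hamming ball of radius $|G|/4$. By Hoeffding's inequality, such a ball has at most $e^{-|G|/8}2^{|G|}$ elements. ∎

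### 2.2 Envelopes of affine functions with slopes on a curve

In this subsection $n\ge1$, $U=[-1,1]^n$, and constants depend only on $n$. For a continuous convex function $\varphi$ on $U$ and $v\in\mathbb R^n$, set
$$\varphi^*(v)=\max_{u\in U}(v\cdot u-\varphi(u)),\qquad \varphi^v(u)=\varphi(u)-v\cdot u+\varphi^*(v).$$
Then $\min\varphi^v=0$ and $(\varphi^v)^w=\varphi^{v+w}$. For continuous convex $g,g'$ with minimum zero, define a metric and a norm by
$$\rho(g,g')=\max_U\Big|\log\frac{1+g}{1+g'}\Big|,\qquad\|w\|_g=\max_{u,u'\in U}\frac{|w\cdot(u-u')|}{2+g(u)+g(u')}.$$

**Lemma 2.1.**

*(i) $\|w\|_{g'}\le e^{\rho(g,g')}\|w\|_g$.*

*(ii) $\|w\|_g\le e^{\rho(g,g^w)}-1$. If $\|w\|_g\le1/8$, then $\rho(g,g^w)\le8\|w\|_g$.*

*(iii) Under the probability measure on $U$ proportional to $e^{-g}du$, the variance of $w\cdot u$ is comparable to $\|w\|_g^2$.*

*Proof.* Part (i) is immediate. The first claim of (ii) follows from
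$$w\cdot(u-u')=(g-g^w)(u)-(g-g^w)(u').$$
Let $g(u_0)=0$ and $\theta=\|w\|_g$, so that
$$|w\cdot(u-u_0)|\le\theta(2+g(u)).\tag{1}$$
If $\theta\le1/8$, then $g^w=g-w\cdot(u-u_0)+b$ with $0\le b\le2\theta$. Thus $|g^w-g|\le4\theta(1+g)$, which proves the second claim.

For (iii), let $\mathcal K=\{g\le1\}$. Convexity gives $\{g\le t\}\subset u_0+t(\mathcal K-u_0)$ for $t\ge1$. Hence $\int e^{-g}$ and $\int(2+g)^2e^{-g}$ are both comparable to $|\mathcal K|$, and (1) gives the upper bound.

The same inclusion shows that $\|w\|_g$ is at most the oscillation $\omega$ of $w\cdot u$ on $\mathcal K$. For any real $b$, the function $|w\cdot u-b|$ attains a maximum $\omega'\ge\omega/2$ over $\mathcal K$ at some $u_1$. It is at least $\omega'/2$ on $u_1+\frac14(\mathcal K-u_1)$, a set of probability at least $c$. This gives the lower bound. ∎

**Lemma 2.2.** *Let $v_1,\dots,v_m$ lie on a curve of length at most $\Lambda$, where $\Lambda\ge2$. If $\rho(\varphi^{v_i},\varphi^{v_j})\ge1$ for $i\ne j$, then $m\le C\Lambda^{\gamma_n}$.*

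*Proof.* The function $F(v)=\log\int_Ue^{v\cdot u-\varphi(u)}du$ is smooth and convex, and $\nabla F\in U$. Its Hessian is a covariance matrix, so Lemma 2.1(iii) gives $w\cdot\nabla^2F(v)w\asymp\|w\|^2_{\varphi^v}$.

Let $E_i=\{w:w\cdot\nabla^2F(v_i)w\le c_0\}$, with $c_0$ so small that $\rho(\varphi^{v_i},\varphi^{v_i+w})\le1/3$ on $E_i$. The ellipsoids $v_i+E_i$ are disjoint. By Lemma 2.1(i), $\nabla^2F\ge c\nabla^2F(v_i)$ on the $i$-th one. Denote its semiaxes by $s_{i1},\dots,s_{in}$.

For $1\le R\le\Lambda$, the map $v\mapsto v+R\nabla F(v)$ is injective. It sends $v_i+(E_i\cap B(0,R))$ into the $CR$-neighborhood of the curve, which has volume at most $C\Lambda R^{n-1}$. Integrating its Jacobian gives
$$\sum_i\prod_l\min\{s_{il},R\}\,(1+R/s_{il}^2)\le C\Lambda R^{n-1}.$$
Each factor is at least $R\,h_R(s_{il})$, where $h_R(s)=\min\{1,\max\{s/R,1/s\}\}$. Therefore
$$\sum_iR\prod_lh_R(s_{il})\le C\Lambda.\tag{2}$$

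We use (2) at $n+1$ scales. Let $a=\Lambda^{2^{-n}}$ and $R_j=a^{2^j}$ for $0\le j\le n$. Take weights $\beta_j=2^{-j}$ for $j<n$, and $\beta_n=2^{1-n}$. Then
$$\sum_{j\ge k}\beta_j=2^{1-k}\quad(0\le k\le n),\qquad\sum_j2^j\beta_j=n+2.$$
We have $h_{R_j}(a^x)=a^{-\chi_j(x)}$, with $\chi_j(x)=(\min\{x,2^j-x\})_+$. The function $\sum_j\beta_j\chi_j$ is piecewise affine and vanishes outside $(0,2^n)$. It equals $1$ at each interior breakpoint $x=2^{k-1}$, $0\le k\le n$, so it is at most $1$ everywhere. For every $i$ it follows that
$$\prod_j\Big(R_j\prod_lh_{R_j}(s_{il})\Big)^{\beta_j}\ge a^{n+2}a^{-n}=a^2.$$
Since $\sum\beta_j=2$, one of the brackets is at least $a$. Summing (2) over the scales gives $ma\le C\Lambda$. ∎

A *family* is a compact set of affine functions on $U$ whose slopes lie on a curve of length at most $1$. Its *envelope* $\varphi$ is its pointwise maximum. The family is *bounded* if its members have absolute value at most $1$.

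**Proposition 2.** *Let $0<\eta\le1$.*

*(i) Every family has a subfamily of at most $C\eta^{-\gamma_n}$ members whose maximum is at least $\varphi-\eta$.*

*(ii) The bounded families can be divided into at most $\exp(C\eta^{-\gamma_n})$ classes, so that envelopes in one class differ by at most $\eta$. Moreover, each class has a partition of $U$ into at most $C\eta^{-\gamma_n}$ cells with the following property. For every family in the class and every cell, some member is at least $\varphi-\eta$ on the whole cell.*

*Proof.* Let $\Gamma$ be the set of slopes of the members that touch $\varphi$. The touching member with slope $v$ is $\varphi-\varphi^v$. Write
$$\rho_\varphi^\eta(v,v')=\rho(\varphi^v/\eta,\varphi^{v'}/\eta).$$
Comparing the derivatives of $\log(1+2t)$ and $\log(1+t)$ gives $\rho^{\eta/2}_\varphi\le2\rho^\eta_\varphi$.

For $\eta\le4$, Lemma 2.2 applied to $\varphi/\eta$ provides a $1$-net of $(\Gamma,\rho_\varphi^\eta)$ with at most $C\eta^{-\gamma_n}$ points. Every $u$ is a zero of some $\varphi^{v'}$ with $v'\in\Gamma$. Hence
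$$\varphi^v(u)\le(e-1)\eta\quad\text{for some $v$ in the net.}\tag{3}$$
Replacing $\eta$ by $\eta/2$ proves (i).

For (ii), call a class *$\eta$-tight* if any two of its families, with data $(\varphi,\Gamma)$ and $(\varphi',\Gamma')$, satisfy two conditions:

- $\|\varphi-\varphi'\|_\infty\le\eta$;
- each point of $\Gamma'$ is within $\rho^\eta_\varphi$-distance $1$ of a point of $\Gamma$.

All bounded families together form a $4$-tight class, because the functions $\varphi^v$ involved take values in $[0,4]$. We claim that, for $\eta\le4$, an $\eta$-tight class splits into at most $\exp(C\eta^{-\gamma_n})$ classes that are $\eta/2$-tight.

Fix $(\varphi_0,\Gamma_0)$ in the class, together with its net. The $\rho^\eta_{\varphi_0}$-balls of radius $2$ about the net points cover every $\Gamma$ in the class. Consider the ball about $v_0$ and put $g=\varphi_0^{v_0}/\eta$. By Lemma 2.1(ii), this ball is contained in $\{\|v-v_0\|_g\le e^2\eta\}$. We can therefore cut it into at most $C$ pieces of $\|\cdot\|_g$-diameter at most $\eta/(160e^4)$.

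For $v$ in the ball and any $\varphi$ in the class, we have $\|\varphi^v-\varphi_0^v\|_\infty\le2\eta$, so $\rho(\varphi^v/\eta,g)\le4$. By Lemma 2.1(i)–(ii), each piece has $\rho_\varphi^\eta$-diameter at most $1/20$.

Choose a point $v_Y$ in each piece $Y$. For each family, record which pieces meet $\Gamma$. Record also, for each $Y$, the number $\varphi^*(v_Y)-\varphi_0^*(v_Y)\in[-\eta,\eta]$, rounded down to a multiple of $\eta/8$. There are at most $\exp(C\eta^{-\gamma_n})$ records.

Two families with the same record satisfy the second condition at precision $\eta/2$. For the first condition, fix $u$, choose $v\in\Gamma$ with $\varphi^v(u)=0$, and take a piece $Y$ containing $v$. Then $\varphi^{v_Y}(u)\le(e^{1/20}-1)\eta\le\eta/8$, so
$$\varphi(u)\le v_Y\cdot u-(\varphi')^*(v_Y)+\eta/4\le\varphi'(u)+\eta/4.$$
This proves the claim. Iterating it and summing a geometric series gives at most $\exp(C\eta^{-\gamma_n})$ classes that are $\eta$-tight.

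In each class, fix again $(\varphi_0,\Gamma_0)$ and partition $U$ according to the net point $v$ given by (3). For another family in the class, $\varphi^v\le4\eta$ on the cell of $v$. Tightness gives $v'\in\Gamma$ with $\rho_\varphi^\eta(v,v')\le1$. Hence $\varphi^{v'}\le(5e-1)\eta<13\eta$ on that cell. Replacing $\eta$ by $\eta/13$ finishes the proof. ∎

### 2.3 A reduced model without discount

**Proposition 3.** *If $\lambda=0$, then $\log K^*(\varepsilon)\le C\varepsilon^{-\gamma_{d-1}}$.*

*Proof.* Put $\gamma=\gamma_{d-1}\ge3/4$. It suffices to reach accuracy $C\varepsilon$. We may assume $N\ge\varepsilon^{-\gamma}$, since otherwise the full model works. We extend paths to $[0,T]$ by their final value, because a time after $\tau$ can be replaced by $\tau$ at no cost.

Choose $J$ with $2^J\le\varepsilon^{-\gamma}<2^{J+1}$. For $0\le j\le J$, set
$$r_j=2^{-j}MT,\qquad\eta_j=\min\{1,2^{3j/2}\varepsilon\}.$$
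Since $3\gamma/2>1$,
$$\sum_{j\le J}2^j\eta_j^{-\gamma}\le C\varepsilon^{-\gamma}.\tag{4}$$

*The record of a path.* At level $j$, cut the path into $2^j$ arcs of equal duration. For each arc, choose $o\in r_j\mathbb Z^d$ within sup-distance $r_j$ of its initial point. The arc lies in the box $o+[-3r_j,3r_j]^d$, at distance at least $r_j$ from its boundary. Identify each face of the box with $[-1,1]^{d-1}$. As $y(s)$ ranges over the arc, the functions
$$x\longmapsto\frac{|x-o|^2-|x-y(s)|^2}{16d\,r_j^2}$$
form a bounded family on that face.

The record of $y$ lists all the centers $o$, and the classes of all these families at precision $\eta_j$. Consecutive centers differ by $O(r_j)$, so level $j$ has at most $\exp(C2^j)$ sequences of centers. By Proposition 2 and (4), there are at most $\exp(C\varepsilon^{-\gamma})$ records.

*The blocks of a record.* Choose a path $y_0$ that minimizes $\Phi$, up to $\varepsilon$, among the paths with this record. For a target $z$, choose a nearest point $x_0$ of $y_0$ and put $D(z)=|z-x_0|$.

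Suppose that $D(z)>6\sqrt d\,r_j$ for some $j\le J$, and take the least such $j$. Choose a level-$j$ arc containing $x_0$. The segment from $x_0$ to $z$ leaves the box of this arc at a point $x$. Label $z$ by the level, the arc, and the face and cell containing $x$. If there is no such $j$, label $z$ by a level-$J$ arc containing $x_0$.

Targets with equal labels form a block. By (4), there are at most $C\varepsilon^{-\gamma}$ blocks. Let $\mathcal F$ consist of all unions of blocks of a single record. Then $\log|\mathcal F|\le C\varepsilon^{-\gamma}$.

*Accuracy.* Let $y$ have the same record as $y_0$. For a block of the first kind, Proposition 2(ii) gives one time $\hat s$ such that
$$|x-y(\hat s)|^2\le|x-x_0|^2+C\eta_jr_j^2$$
for all its targets. Since $|x-x_0|\ge r_j$ and $x\in[x_0,z]$, we get
$$|z-y(\hat s)|\le D(z)+C\eta_jr_j.$$
For a block of the second kind, take the initial time of its arc. Then $|z-y(\hat s)|\le Cr_J$.

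The set $\{D\le Cr_j\}$ is covered by $C2^{j/d}$ balls of radius $C2^{-j/d}$. Since $2^j\le N$, (H) bounds its mass by $C2^{-j(d-1)/d}\le C2^{-2j/3}$. Therefore
$$\int|z-y(\hat s(z))|\,d\mu\le\Phi(y_0)+C\sum_j\eta_j2^{-5j/3}+C2^{-5J/3}\le\Phi(y)+C\varepsilon,$$
where we used $3/2<5/3$ and $5\gamma/3>1$. Proposition 1(i) applies. ∎

### 2.4 A reduced model with discount

When $\lambda>0$, the gradient of $z\mapsto\min_se^{-\lambda s}|z-y(s)|$ has norm $e^{-\lambda s}$, where $s$ is the optimal time. We use this to show that near ties between distant times are rare.

Let $I_0\subset[0,T]$ be finite. Let $y_s$, $s\in I_0$, be points with $|y_s-y_{s'}|\le M'|s-s'|$, where $M'=M+\sqrt d$. Define
$$D(z)=\min_s|z-y_s|,\qquad c_s(z)=\log|z-y_s|-\lambda s,$$
$$\Psi_\sigma=\min_s(c_s-\sigma s),\qquad\Theta_\sigma=2\Psi_0-\Psi_\sigma-\Psi_{-\sigma}.$$
Since $\Psi_\sigma$ is concave in $\sigma$, we have $\Theta_\sigma\ge0$ wherever $D>0$.

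**Lemma 2.3.** *Let $\lambda>0$, $0<\sigma\le1$ and $0<r\le2\sqrt d$. Then $\Theta_\sigma\le T\sigma$ wherever $D>0$, and*
$$\int_{\{r/2\le D\le3r\}}\Theta_\sigma\,dz\le C\sigma^2r^{d-1}.$$

*Proof.* Let $s_\pm(z)$ be minimizing times for $\Psi_{\pm\sigma}$. Using each as a competitor in $\Psi_0$ gives
$$0\le\Theta_\sigma\le\sigma(s_+-s_-).\tag{5}$$
Put $\psi_\pm=e^{\Psi_{\pm\sigma}}$, $w=\psi_--\psi_+$ and $v=\psi_-+\psi_+$. Almost everywhere, $|\nabla\psi_\pm|=e^{-(\lambda\pm\sigma)s_\pm}$. Hence
$$\nabla w\cdot\nabla v\ge e^{-2\lambda s_-}-e^{-2\lambda s_+}\ge2\lambda e^{-2\lambda T}(s_+-s_-).\tag{6}$$

Take a Lipschitz cutoff $0\le\chi\le1$ equal to $1$ on $\{r/2\le D\le3r\}$, supported in $\{r/4\le D\le4r\}$, with $|\nabla\chi|\le C/r$. Its support has volume at most $Cr^{d-1}$. On it, $|\nabla v|\le C$ and $0\le w\le\bar w:=C\sigma r$.

On $\{D>r/5\}$, each $\psi_\pm$ is a finite minimum of smooth functions with Laplacian at most $C/r$. Thus $\Delta v\le C/r$ there in the sense of distributions. Testing with $\chi(\bar w-w)\ge0$ gives
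$$\int\chi\,\nabla w\cdot\nabla v\le\int(\bar w-w)\Big(\frac Cr\chi+\nabla\chi\cdot\nabla v\Big)\le C\sigma r^{d-1}.$$
Together with (5) and (6), this proves the lemma. ∎

**Proposition 4.** *If $\lambda>0$ and $N\ge\varepsilon^{-d}$, then $\log K^*(\varepsilon)\le C\varepsilon^{-\gamma_d/2}\log^5(1/\varepsilon)$.*

*Proof.* Each target will find its time by a binary search with approximate comparisons. We may assume that $\varepsilon$ is small, since $K^*$ is monotone and at most $2^N$. Take
$$h=2^{-J}T\in(c_1\varepsilon/2,c_1\varepsilon],\qquad\eta=c_2\sqrt{\varepsilon/J},\qquad r_0=\eta^{2/3},$$
where the small constants $c_1,c_2$ will be fixed in this order. For small $\varepsilon$, we have $r_0\ge2h$. The *scales* are the numbers $r=2^ir_0\le2\sqrt d$ with $i\ge0$, and there are at most $CJ$ of them. Set
$$\sigma_r=\eta r^{-3/2}\le1,\qquad\kappa_r=\sigma_r/(4J).$$

Given a path, let $I_0$ consist of the times $ih\le\tau$ with $0\le i<2^J$. Round $y(s)$ to a nearest point $y_s\in h\mathbb Z^d$. Restricting the times and rounding change all costs by $O(h)$, and the notation above applies. Note that $D\le2\sqrt d$ on $Q$. From now on, times are taken in $I_0$.

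*Step 1: samples.* Let $W\subset[0,T]$ be an interval of length $|W|$ that meets $I_0$. We construct a set $\Sigma_W\subset W$ of at most $C(J/\eta)^{\gamma_d}$ times such that, for every scale $r$,
$$\min_{\Sigma_W}c_s(z)\le\min_Wc_s(z)+\kappa_r|W|\qquad\text{if }D(z)\ge r.\tag{7}$$

Fix $r$ and cut $W$ into at most $C/r$ parts of length at most $r|W|/(2TM')$. In one part, let $y_*$ be the first point and write $y_s=y_*+rb_s$. The points $b_s$ lie on a curve from $0$ of length at most $|W|/(2T)\le1/2$.

If $D(z)\ge r$, the function $b\mapsto\log|z-y_*-rb|-2|b|^2$ is concave on $\{|b|\le1/2\}$, with gradient of norm at most $4$. Take its tangent at the point $b_s$ of a time that is optimal for $z$ in this part. This gives $u\in[-1,1]^d$ and $\beta\in\mathbb R$ such that, throughout the part,
$$c_s(z)\le\beta-\mathsf a_s(u),\qquad\mathsf a_s(u):=4u\cdot b_s-2|b_s|^2+\lambda s,$$
with equality at that optimal time.

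The functions $T\mathsf a_s/(2|W|)$ form a family that does not depend on $z$. Proposition 2(i) selects $C\kappa_r^{-\gamma_d}$ times that realize $\max_s\mathsf a_s$ within $\kappa_r|W|$. They therefore realize the minimum of $c_s(z)$ over the part with the same error. The union over all parts and scales satisfies (7). Since $3\gamma_d/2>1$, its size is at most
$$C\sum_rr^{-1}\kappa_r^{-\gamma_d}\le C(J/\eta)^{\gamma_d}.$$

*Step 2: the search.* Let $I=[t-2^ih,t+2^ih)$, $i\ge0$, be a dyadic subinterval of $[0,T)$ that meets $I_0$. Its *list* consists of:

- the times $t-h$ and $t$, when they belong to $I_0$;
- the samples of $[t+2^lh,t+2^{l+1}h)$ and $[t-2^{l+1}h,t-2^lh)$, for $0\le l<i$;
- an $r_0$-net of $I\cap I_0$ with at most $C/r_0$ elements.

The list has at most $CJ^2\eta^{-\gamma_d}$ entries. By (7),
$$\min_{s'\text{ in the list}}c_{s'}(z)\le c_s(z)+\kappa_r|s-t|\qquad(s\in I,\ D(z)\ge r).\tag{8}$$
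A target starts at $[0,T)$. At each interval, it moves to the half containing the first minimizer of $e^{-\lambda s}|z-y_s|$ on the list. After $J$ moves it reaches a single time $\hat s(z)$.

The set $\{\hat s\le s\}$ is determined by $s$ and by the lists, with their points $y_{s'}$, of the $J$ intervals that contain $s$. Each pair $(s',y_{s'})$ has at most $e^{CJ}$ possible values. Over all paths, these sets form a collection $\mathcal F$ with
$$\log|\mathcal F|\le CJ^4\eta^{-\gamma_d}\le C\varepsilon^{-\gamma_d/2}\log^5(1/\varepsilon).$$

*Step 3: the error for one target.* Suppose that $r\le D(z)<2r$ for a scale $r$, and write $\sigma=\sigma_r$. Let $s^0$ minimize $c_s(z)$. If $s^k$ belongs to the next interval chosen by the search, put $s^{k+1}=s^k$. Otherwise let $s^{k+1}$ be the chosen minimizer on the current list. In the second case the midpoint lies between $s^k$ and $s^{k+1}$. So (8) gives, in both cases,
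$$c_{s^{k+1}}\le c_{s^k}+\kappa_r|s^{k+1}-s^k|.$$
With $\omega=\max_k|s^k-s^0|$, it follows that
$$c_{s^k}-\Psi_0\le2J\kappa_r\omega=\sigma\omega/2\quad\text{for every }k.$$
Choose $k$ and a sign such that $s^k=s^0\pm\omega$. Use $s^k$ as a competitor in $\Psi_{\pm\sigma}$, and $s^0$ in $\Psi_{\mp\sigma}$. This gives $\Theta_\sigma\ge\sigma\omega/2$. Since $s^J=\hat s$, we obtain $c_{\hat s}-\Psi_0\le\Theta_\sigma\le T$. The excess cost of $z$ is therefore
$$e^{c_{\hat s}}-e^{\Psi_0}\le Cr\,\Theta_{\sigma_r}(z).\tag{9}$$

For $D(z)<r_0$ we use the nets instead. Each move increases the least available value of $e^{-\lambda s}|z-y_s|$ by at most $Cr_0$. The excess cost is thus at most $CJr_0$.

*Step 4: the total error.* By (H) and $N\ge\varepsilon^{-d}$, every ball of radius $r\ge h$ has mass at most $Cr^d$. The targets with $D<r_0$ have mass at most $Cr_0^{d-1}$, so they contribute at most $CJr_0^d\le CJ\eta^2$.

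For the other targets, the right side of (9) is $C$-Lipschitz on $B(z,h)\subset\{r/2\le D\le3r\}$. We replace it by its average over this ball, with error $O(h)$. The convolution of $\mu$ with the uniform probability on $B(0,h)$ has bounded density. By Lemma 2.3, these targets contribute at most
$$O(h)+C\sum_r\sigma_r^2r^d=O(h)+C\eta^2\sum_rr^{d-3}\le O(h)+CJ\eta^2.$$
The constants in the terms $O(h)$ do not depend on $c_1$ or $c_2$. Choosing $c_1$ and then $c_2$ makes the total error at most $\varepsilon$, and Proposition 1(i) applies. ∎

### 2.5 Paths that must be remembered

Both lower bounds use one curve, which oscillates at $n=d-1$ different frequencies. Let $a$ be a large integer and $\theta>0$ a small constant. Put
$$n_l=a^{2^{l-1}}\ \ (1\le l\le n),\qquad\nu_l=\prod_{j>l}n_j,\qquad\nu=\nu_0=a^{2^n-1},\qquad\delta=\theta a^{-2^n}.$$
Then $\nu\asymp\delta^{-\gamma_n}$, and
$$\delta n_l^2\nu_l=\theta\qquad(1\le l\le n).\tag{10}$$

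In the box $\mathcal B=\prod_l[0,n_l]$, consider the curve
$$k_l(t)=n_l\operatorname{dist}(\nu_lt,2\mathbb Z),\qquad0\le t\le1.$$
While $k_l$ crosses a unit lattice interval, $k_{l-1}$ sweeps its whole range. Hence the curve meets every unit lattice cube of $\mathcal B$.

Let $\Omega=2n+7$. Among the points of the curve at distance at least $\Omega$ from $\partial\mathcal B$, choose a maximal $\Omega$-separated set, and call its elements *marks*. For $a\ge a_0(d)$, the number of marks is comparable to $\nu$.

Let $L=\operatorname{diag}(n_1,\dots,n_n)$. For $k\in\mathcal B$ and $h\in[0,1]$, define $P(k,h)=(\delta Lk,P_d)\in\mathbb R^d$ by
$$|P|^2=1+\delta(|k|^2+h),\qquad P_d>0.$$
Then $P=e_d+O(\theta)$, so we may assume $1/2\le P_d\le3/2$. For $z=(u,z_d)$ and $\xi=Lu$,
$$|z-P(k,h)|^2=|z|^2+1-\delta|\xi|^2+\delta(|k-\xi|^2+h)-2z_dP_d.\tag{11}$$

For a set $S$ of marks, put
$$h_S(t)=\min\{1,\operatorname{dist}(k(t),S)\},\qquad q_S(t)=P(k(t),h_S(t)).$$
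Thus $q_S$ is the curve $q_\emptyset$, modified near each mark of $S$. Its endpoints do not depend on $S$. By (10), its $n$-th coordinate is $\theta t$, and its speed is at most $C(d)\theta$.

For a mark $b$, let
$$P_b=P(b,0),\qquad U_b=\{(u,0):|Lu-b|\le1/4\}.$$
The sets $U_b$ are disjoint subsets of $[0,1]^n\times\{0\}$, with $n$-dimensional volume comparable to $1/\nu$. If $b\in S$, then $P_b$ lies on $q_S$. If $b\notin S$ and $(u,0)\in U_b$, then $|k(t)-Lu|^2+h_S(t)\ge1$ for all $t$. So (11) gives a constant $c_3\in(0,1]$ with
$$\operatorname{dist}(x,q_S)\ge|x-P_b|+c_3\delta\qquad(x\in U_b,\ b\notin S).\tag{12}$$

To place this construction among the targets, let $g(w)=x+Ow$, where $x$ is uniform in $Q$ and $O$ is an independent uniform rotation.

**Lemma 2.4.** *Consider finitely many Borel sets $Z\subset B(0,1/2)$ with $|Z|\ge c\omega$ and $\mathbb E[\mu(gZ)^2]\le C\omega^2$. There are $c'>0$, depending only on $c,C,d$, and a realization of $g$ such that a proportion at least $c'$ of the sets satisfy $\mu(gZ)\ge c'\omega$.*

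*Proof.* For $z\in Q$ and $|w|\le1/2$, the point $z-Ow$ lies in $Q$ with probability at least $2^{-d}$. By Fubini's theorem, $\mathbb E[\mu(gZ)]\ge2^{-d}|Z|$. The Paley–Zygmund inequality gives $\mathbb P(\mu(gZ)\ge c'\omega)\ge c'$. Now average over the sets. ∎

**Proposition 5.** *If $\lambda=0$, then $\log K(\varepsilon)\ge c\min\{N,\varepsilon^{-\gamma_{d-1}}\}$.*

*Proof.* Let $Z_b$ be the convex hull of $U_b$ and $P_b$. Its volume is comparable to $1/\nu$. By the triangle inequality, (12) extends from $x\in U_b$ to the whole segment $[P_b,x]$, and hence to $Z_b$. In particular the cones $Z_b$ are disjoint, because on $Z_b$ the point $P_b$ is strictly nearer than every other $P_{b'}$.

Consider the curve that goes out along $q_\emptyset$, returns along $q_S$, goes out along $q_\emptyset$ again, and returns along $q_{S'}$. Allow time $T/4$ for each part. Translate the starting point to the origin and shrink by a constant factor, so that the speed is at most $M$ and the cones lie in $B(0,1/2)$.

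Assume $\nu\le N$, and let $Z$ be one of the resulting cones. Since $Z-Z$ is convex and contains $0$, the function $\pi(w)=\mathbb P(O^{-1}w\in Z-Z)$ is radial and nonincreasing. Its integral is $|Z-Z|$, which is at most $C|Z|$ because all the cones are affine images of one circular cone. Applying (H) to the superlevel sets of $\pi$, which are balls, we get
$$\mathbb E[\mu(gZ)^2]\le|Z|\iint\pi(z-z')\,d\mu(z)\,d\mu(z')\le C|Z|(|Z|+1/N)\le C\nu^{-2}.$$
Lemma 2.4 gives $g$ and a set $G$ of at least $c\nu$ marks whose cones receive mass at least $c/\nu$. For $S,S'\subset G$, let $y_{S,S'}$ be the image under $g$ of the curve above.

The range of $y_{S,S'}$ depends only on $S\cup S'$, and increases with it. So every target contributes a nonnegative amount to $X(S,S')$. If $b\in S\triangle S'$, one of the first two paths in $X$ omits the mark $b$. By (12), the integrand of $X$ is then at least $c\delta$ on the cone of $b$. Therefore
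$$X(S,S')\ge c\delta|S\triangle S'|/\nu.$$
Proposition 1(ii) gives $\log K\ge c\nu$, provided that $\delta\ge C\varepsilon$ and $\nu\le N$. Take the largest $a\ge a_0$ satisfying both conditions. If there is none, the asserted bound follows from $K\ge2$. ∎

With discount, the second loop would be cheaper than the first. We restore the ties by reflecting the curve and applying an inversion.

**Proposition 6.** *If $\lambda>0$ and $N\ge\varepsilon^{-d}$, then $\log K(\varepsilon)\ge c\varepsilon^{-\gamma_{d-1}/2}$.*

*Proof.* Let $\bar q_S$ be the reflection of $q_S$ in $\{z_d=0\}$. Put $o=Re_n-e_d$. We first choose the constant $R$ large, and then $\theta$ small.

*Step 1: a curve that approaches $o$.* Along $q_S$ and $\bar q_S$, the derivative of the squared distance to $o$ is at most $-2R\theta+C(d)\theta\le-\theta$.

Let $\zeta_0$ go straight from $e_d$ to $4de_d$, then along a semicircle in the $(e_1,e_d)$-plane to $-4de_d$, and then straight to $-e_d$. Parametrize it on $[0,1]$ with constant speed. The vector $e_n$ is orthogonal to that plane, because $d\ge3$. Put
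$$\beta(t)=R-\sqrt{R^2+4-4t-|\zeta_0(t)+e_d|^2}.$$
Then $|\zeta_0+\beta e_n-o|^2=R^2+4-4t$. Moreover, $\beta$ vanishes at both endpoints and has Lipschitz constant $O(1/R)$. Add to $\zeta_0+\beta e_n$ an affine function of size $O(\theta)$, to obtain an arc $\zeta$ from $q_\emptyset(1)$ to $\bar q_\emptyset(0)$. The derivative of $|\zeta-o|^2$ is at most $-3$.

Let $x\in[0,1]^n\times\{0\}$. The distance from $x$ increases at a uniformly positive rate on the first leg of $\zeta_0$, and decreases at such a rate on the last leg. On the semicircle it exceeds its endpoint values by at least $1$. Small Lipschitz perturbations keep these margins positive. Thus the point of $\zeta$ nearest to $x$ is an endpoint, and (12) also holds for $q_S\cup\zeta$.

Let $q$ be the concatenation of $q_S$, $\zeta$ and $\bar q_{S'}$, with initial point $q_0$. Along it, $|q-o|$ decreases at a rate at least $c$ times the speed. We can therefore reparametrize $q$, with bounded speed, so that
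$$|q(s)-o|=e^{-\lambda s}|q_0-o|.$$
The total duration and the time $s_*$ at which $\zeta$ begins do not depend on $S,S'$. The squared distances of the endpoints to $o$ are $R^2+4+O(R\theta)$ and $R^2+O(R\theta)$. Hence the duration is at most $T$.

*Step 2: inversion.* The map $\iota(z)=(z-o)/|z-o|^2$ satisfies
$$e^{-\lambda s}|\iota(z)-\iota(q(s))|=\frac{|z-q(s)|}{|z-o|\,|q_0-o|}.$$
Put $A_S=\operatorname{dist}(z,q_S\cup\zeta)$ and $B_{S'}=\operatorname{dist}(z,\bar q_{S'})$. The discounted cost of $\iota(z)$ along $\iota\circ q$ is then $\min\{A_S,B_{S'}\}$ times a positive factor that depends only on $z$. Up to that factor, the integrand of $X(S,S')$ is
$$Y(z)=\min\{A_S,B_{G\setminus S'}\}+\min\{A_{S'},B_{G\setminus S}\}-\min\{A_S,B_{G\setminus S}\}-\min\{A_{S'},B_{G\setminus S'}\},$$
where $G$ is any set of marks containing $S$ and $S'$.

*Step 3: the sign of $Y$.* If $z_d\ge\delta$, then (11) shows that $q_S(t)$ is nearer to $z$ than $\bar q_{S'}(t)$, for all $t,S,S'$. If $z_d\le-\delta$, the reverse holds. In either case the cost depends on only one of the two sets, so $Y=0$.

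Suppose that $|z_d|<\delta$. Then (11) and its reflected version increase with $h$, because $0\le\partial_hP_d\le\delta<1/2$. For either sign, $h\mp2z_dP_d/\delta$ ranges in an interval of length at most $3$. On any of the curves $q_S$ and $\bar q_S$, a parameter that minimizes the distance to $z$ therefore satisfies
$$|k(t)-\xi|^2\le\min_{t'}|k(t')-\xi|^2+3.$$
The curve $k$ meets every unit cube of $\mathcal B$. So a mark $b$ within distance $1$ of such a point $k(t)$ satisfies
$$|b-\xi|\le\operatorname{dist}(\xi,\mathcal B)+\sqrt n+3.$$
By the choice of $\Omega$, there is no such mark if $\xi\notin\mathcal B$, and there is at most one otherwise.

Consequently $A_S$ and $B_S$ depend only on whether this one mark belongs to $S$. Call their values $A^1,B^1$ if it does, and $A^0,B^0$ if it does not. Monotonicity in $h$ gives $A^1\le A^0$ and $B^1\le B^0$. If the mark belongs to $S\triangle S'$, then
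$$Y=\big(\min\{A^0,B^0\}-\max\{A^1,B^1\}\big)_+,$$
and otherwise $Y=0$. Thus the integrand of $X$ is nonnegative everywhere, including at the point $\iota(\infty)$ by continuity.

Let $Z_b=U_b+[-c_3\delta/4,c_3\delta/4]e_d$. Since distance functions are $1$-Lipschitz, (12) gives
$$Y\ge c_3\delta/2\quad\text{on }Z_b,\quad\text{for }b\in S\triangle S'.$$

*Step 4: placement.* The sets $Z_b$ are disjoint, with volume comparable to $\delta/\nu$. The map $\iota$ is bi-Lipschitz on a fixed ball containing these sets and the curves. After the inversion, translate and shrink as in Proposition 5.

Assume $\delta\ge\varepsilon$. Each $Z_b$ is covered by $C|Z_b|\delta^{-d}$ balls of radius $\delta$. By (H), its image has mass at most $C\delta/\nu$ under every placement. Lemma 2.4 gives a placement and a set $G$ of at least $c\nu$ marks, each receiving mass at least $c\delta/\nu$. For the resulting paths,
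$$X(S,S')\ge c\delta^2|S\triangle S'|/\nu.$$
Take the largest $a\ge a_0$ with $\delta^2\ge C\varepsilon$, where $C\ge1$ is large. Proposition 1(ii) gives $\log K\ge c\nu\ge c\varepsilon^{-\gamma_{d-1}/2}$. If there is no such $a$, use $K\ge2$. ∎

### 2.6 The size of the memory

**Theorem 2.5.** *Let $d\ge3$ and $\lambda=0$, and let the targets satisfy (H). For every $N$ and every $0<\varepsilon\le1/2$,*
$$c\min\{N,\varepsilon^{-(1-2^{1-d})}\}\le\log K(\varepsilon)\le\log K^*(\varepsilon)\le C\min\{N,\varepsilon^{-(1-2^{1-d})}\}.$$

*Proof.* Combine Propositions 3 and 5 with $K^*\le2^N$. ∎

**Theorem 2.6.** *Let $d\ge3$ and $\lambda>0$, and let the targets satisfy (H). If $0<\varepsilon\le1/2$ and $N\ge\varepsilon^{-d}$, then*
$$c\,\varepsilon^{-(1/2-2^{-d})}\le\log K(\varepsilon)\le\log K^*(\varepsilon)\le C\varepsilon^{-(1/2-2^{-d-1})}\log^5(1/\varepsilon).$$

*Proof.* Combine Propositions 4 and 6. ∎

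*Remark.* For $d=2$, $\lambda=0$ and $N\ge1/\varepsilon$, the same proofs give, under (H),
$$c\varepsilon^{-1/2}\le\log K\le\log K^*\le C\varepsilon^{-1/2}\log^{3/2}(1/\varepsilon).$$
Proposition 5 is unchanged. In Proposition 3, take $\gamma=1/2$ and $\eta_j=4^j\varepsilon/(J+1)$. Covering by balls of radius $Cr_j$ now gives $\mu\{D\le Cr_j\}\le C2^{-j}$, so the error is $O(\varepsilon)$. The sum in (4) becomes $(J+1)^{3/2}\varepsilon^{-1/2}$.

## 3. Conclusion

For well-spread point targets in dimension at least three, and data independent of the discrete state, the memory of the relaxed visiting problem is governed by the accuracy once $N$ is large. Without discount we have found its order in bits, and deleting states from the original hybrid model attains it. In that case exponentially many states in $N$ are unavoidable as soon as $\varepsilon\le N^{-1/\gamma_{d-1}}$. A positive discount lowers the exponent from at least $3/4$ to below $1/2$.

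The exact exponent with discount remains open, as does the transition between the two regimes when $\lambda\to0$. Our bounds count Hamilton–Jacobi equations, and do not address the cost of constructing the reduced models.
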